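# The Price of Confidence in Kernelised Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the regret bound $\tilde O(\sqrt{\tilde dT\ln(1/\delta)})$ of SupKernelUCB, the effective dimension $\tilde d$ of the whole run multiplies the confidence term. We determine how far this product can be reduced. For every kernel, we prove that an algorithm with median regret at most $B$ has regret above $x$ with probability at least about $\exp(-Bx/(T\kappa))$. Here $\kappa$ is the dimension needed to approximate the decision set of a *single round* to an accuracy of order $x/T$. For any $B$ above the usual $\tilde O(\sqrt{\tilde dT})$, we give an algorithm that attains this tail for all $x\ge B$ at once, up to a factor $\ln T$ in the exponent. An example shows that this factor is necessary. For the linear kernel with $N$ actions, the optimal regret at confidence $1-\delta$ is therefore $\tilde\Theta(\sqrt{T(d+\min\{N,d\}\ln(1/\delta))})$. No fixed tuning of KernelUCB or SupKernelUCB achieves this rate, even with two actions.

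## 1 Introduction

An advertising campaign is run once, so its owner cares about the chance of a very bad run as well as about the typical outcome. Bad runs have a simple cause: a few unlucky rewards make a good advertisement look poor, and the algorithm stops showing it. Extra exploration insures against this, and we ask how much the insurance has to cost.

Valko, Korda, Munos, Flaounas, and Cristianini (2013) study changing decision sets with rewards that are linear in a reproducing kernel Hilbert space (RKHS). With probability $1-\delta$, their algorithm SupKernelUCB has regret $\tilde O(\sqrt{\tilde dT\ln(1/\delta)})$. Throughout, $\tilde O$ hides logarithms of the horizon $T$ and of the number of actions $N$, but never of $1/\delta$. This bound charges $\ln(1/\delta)$ to each of the $\tilde d$ directions that the contexts occupy. Yet one user is offered few advertisements, and these may span far fewer than $\tilde d$ directions.

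We show that the price of confidence is set by this smaller, *local* dimension. Our first result is a lower bound on the tail of the regret, valid for every kernel and every family of decision sets. Our second is a matching algorithm, KernelWear, whose estimates lose a little of their precision each time they are used. Directions that are often relied on are thus checked again, and the others need little insurance.

Table 1 gives the consequence for the linear kernel. When $N=\ln(1/\delta)=\sqrt d$, both earlier bounds are $d^{3/4}\sqrt T$, whereas the optimum is $\sqrt{dT}$.

| | Regret with probability $1-\delta$ |
|---|---|
| SupKernelUCB (Valko et al., 2013) | $\sqrt{Td\ln(1/\delta)}$ |
| SquareCB (Foster & Rakhlin, 2020) | $\sqrt{TN(d+\ln(1/\delta))}$ |
| **Optimal rate, this paper** | $\sqrt{T(d+N\ln(1/\delta))}$ |

Table 1: The linear kernel with $2\le N\le d\le\sqrt T$, up to logarithms of $T$. All rates are capped at $T$.

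Section 2 sets out the model and earlier work, and Section 3 describes the algorithm. Section 4 proves the bounds and compares them with what KernelUCB and SupKernelUCB can achieve.

## 2 Background

### 2.1 Basic Model

We identify an action with the image $\phi$ of its context in the RKHS $\mathcal H$, and write $\|\phi\|_V^2=\phi^\top V\phi$. Let $\mathfrak A$ be a family of nonempty *decision sets*, each consisting of at most $N$ points of the unit ball of $\mathcal H$. The horizon $T\ge2$ is known. An *instance* consists of:

- a vector $\theta^*$ with $\|\theta^*\|\le1$;
- sets $A_1,\dots,A_T\in\mathfrak A$, fixed in advance and revealed one at a time;
- for each $t$ and $\phi\in A_t$, a reward distribution on $[-1,1]$ with mean $\phi^\top\theta^*$.

In round $t$ the algorithm, which may be randomised, plays $\phi_t\in A_t$ and observes a fresh draw of its reward. The regret is
$$R(T)=\sum_{t=1}^T\Big(\max_{\phi\in A_t}\phi^\top\theta^*-\phi_t^\top\theta^*\Big)\in[0,2T].$$
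Valko et al. (2013) use realised rewards in place of means. By the Azuma-Hoeffding inequality, the two versions differ by $O(\sqrt{T\ln(2/\delta)})$ with probability $1-\delta$.

### 2.2 Global and Local Dimension

Let $\Gamma\ge1$ be an upper bound on $\ln\det(I+K)$, where $K$ ranges over the kernel matrices of at most $T$ actions taken, with repetition, from members of $\mathfrak A$. If the effective dimension of Valko et al. (2013), with regulariser 1, is at most $\tilde d$ on all such sequences, we can take $\Gamma=2\tilde d\ln(1+T)$. Indeed, the top $\tilde d$ eigenvalues of $K$ are at most $T$ each, and the others sum to at most $\tilde d\ln T$. In $\mathbb R^d$ we can take $\Gamma=d\ln(1+T)$.

For a finite set $A$, let $\kappa(A,\varepsilon)$ be the least integer $j\ge1$ such that some subspace of dimension at most $j$ lies within distance $\varepsilon$ of every point of $A$. This is the inverse of the Kolmogorov width. The *local dimension* is
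$$\kappa(\varepsilon)=\max_{A\in\mathfrak A}\kappa(A,\varepsilon).$$
It is non-increasing in $\varepsilon$ and at most $N$. Different decision sets may use different subspaces, so $\kappa$ can be much smaller than $\Gamma$.

### 2.3 Related Work

SupKernelUCB builds on the layered algorithms of Auer (2002) and Chu et al. (2011). Their bounds, like the self-normalised bounds of Abbasi-Yadkori et al. (2011), multiply the confidence term by the global dimension. SquareCB avoids this product, but multiplies the dimension by $N$. Foster et al. (2020) replace that factor $N$ by the dimension of the decision sets. It matters that the sets are fixed in advance: Jin (2026) proves that adaptively chosen sets force regret $\Omega(N^{1/4}\sqrt{dT})$ for $N\le d$.

For unrelated arms, a lower bound relating the mean and the tail of the regret is known (Gerchinovitz & Lattimore, 2016; Lattimore & Szepesvári, 2020, Chapter 17). Simchi-Levi et al. (2023) find the optimal exponents of $T$ in this trade-off and extend their policies to linear bandits. Cai and Scarlett (2021) give $\delta$-dependent lower bounds for the squared exponential and Matérn kernels.

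The closest lower bound is that of Ma and Scarlett (2026). It covers general kernels on a fixed domain, in expectation and with constant probability. We borrow their normalisation of the features by a regularised optimal design, a tool used for kernel bandits by Camilleri et al. (2021). Their reference reward function is zero, so exploring under it is free. We construct one under which every informative action is costly.

Our estimator is an $H^\infty$ filter (Hassibi et al., 1996), and our exploration rule resembles the barrier method of Batson et al. (2012). Katz-Samuels et al. (2020) use concentration of measure to separate a complexity term from $\ln(1/\delta)$ in pure exploration.

## 3 Kernelised Elimination with Wear

Following Auer (2002), KernelWear passes each decision set through levels of increasing accuracy $\Delta_s=2^{-s}$. Each level learns only from the actions that it plays itself. There are two new ingredients.

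The first is a summary of the current set $A$. For $\rho>0$, a *$\rho$-design* is a distribution $\pi$ on $A$ that maximises $\ln\det(I+M/\rho)$, where $M=\sum_\phi\pi(\phi)\phi\phi^\top$. We put
$$D=\operatorname{tr}\big(M(M+\rho I)^{-1}\big),\qquad \tilde\phi=M(M+\rho I)^{-1}\phi .$$
Predictions use the smoothed feature $\tilde\phi$, which limits the number of directions in which an error can affect one round.

The second is *wear*. A level stores an operator $G$ that measures its precision. Playing $\phi$ adds $\phi\phi^\top$ to $G$, as in ridge regression. Using the estimate to eliminate actions *subtracts* a small multiple of $M$.

---

**Algorithm 1** KernelWear

**Input and initialisation:** $T$, $N$ and a regret budget $B\le T$. Set
$$b=\frac B{2200},\quad S=\Big\lceil\log_2\frac Tb\Big\rceil,\quad \gamma=2\ln(2NT^5),\quad w_s=\frac b{ST\Delta_s}.$$
For $s=1,\dots,S$, set $G_s\leftarrow\gamma I$ and $\hat\theta_s\leftarrow0$.

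**Round $t$:** set $A\leftarrow A_t$. For $s=1,\dots,S$:

1. **Play.** If some $\phi\in A$ has $\|\phi\|^2_{G_s^{-1}}>\Delta_s^2/\gamma$, then:
   - play $\phi$ and observe its reward $r$;
   - set $G_s\leftarrow G_s+\phi\phi^\top$;
   - set $\hat\theta_s\leftarrow\hat\theta_s+(G_s+\gamma I)^{-1}\phi\,(r-\phi^\top\hat\theta_s)$ and end the round.
2. **Pass.** Otherwise:
   - find the least integer $j\ge1$ for which the $\rho$-design on $A$ with $\rho=\Delta_s^2/(3j)$ has $D\le4j$;
   - with this design, set $\hat\mu(\phi)=\tilde\phi^\top\hat\theta_s$ for $\phi\in A$;
   - set $G_s\leftarrow G_s-w_sM$;
   - set $A\leftarrow\{\phi\in A:\hat\mu(\phi)\ge\max_A\hat\mu-22\Delta_s\}$.

If every level passes, play any action in $A$ and discard its reward.

---

All ties are broken by a fixed rule. The computations take place in the span of the actions seen so far, so they need only kernel evaluations. Lemmas 1 and 3 show that $j$ exists and that $G_s$ stays positive definite.

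## 4 Analysis

Below, $c$ and $C$ are positive universal constants, which we have not tried to optimise.

**Theorem 1** *Let $\mathfrak A$ be any family, let $0<B\le x$, and suppose that $\kappa(Cx/T)\ge2$. If an algorithm has $\mathbb P(R(T)\le B)\ge1/2$ on every instance, then on some instance*
$$\mathbb P(R(T)>x)\ \ge\ \frac14\exp\left(-\frac{C\,Bx}{T\,\kappa(Cx/T)}\right).$$

**Theorem 2** *Let $\mathfrak A$ be any family and let $C\sqrt{T\Gamma\ln(NT)}\le B\le T$. On every instance and for every $x\ge B$, KernelWear satisfies*
$$\mathbb P(R(T)>x)\ \le\ \frac1T\exp\left(-\frac{c\,Bx}{T\,\kappa(cx/T)\,\ln T}\right).$$
*In particular, $\mathbb ER(T)\le B+2$.*

The exponents agree up to constants, a constant rescaling of $x$, and a factor $\ln T$. The next result shows that this factor cannot be removed from Theorem 2.

**Theorem 3** *For every integer $m\ge1$ there is a decision set $A$ with $|A|<2^{m+1}$ and $\kappa(A,\varepsilon)\le2/\varepsilon$ for all $\varepsilon\le1$, such that the following holds for $\mathfrak A=\{A\}$. If $0<B\le2^{-m}T/16$ and an algorithm has $\mathbb P(R(T)\le B)\ge1/2$ on every instance, then for some instance and some $x\ge B$,*
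$$\mathbb P(R(T)>x)\ \ge\ \frac14\exp\left(-\frac{768\,Bx^2}{mT^2}\right).$$

To compare, take $T$ large, $B=T^{3/4}$ and $m=\lfloor\frac14\log_2T\rfloor-4$. Theorem 2 applies with $\Gamma=T^{1/4}\ln(1+T)$, and both exponents are of order $Bx^2/(T^2\ln T)$.

**Corollary 1** *Let $\mathfrak A$ consist of all sets of at most $N$ points in the unit ball of $\mathbb R^d$. Assume $N,d\ge2$, $T\ge d^2$ and $\delta\le1/8$, and put $n=\min\{N,d\}$. Let $Q$ be the infimum of the $x$ for which some algorithm has $\mathbb P(R(T)>x)\le\delta$ on every instance. Then*
$$c\min\Big\{T,\sqrt{T\big(d+n\ln\tfrac1\delta\big)}\Big\}\ \le\ Q\ \le\ C\sqrt{T\ln T\,\big(d\ln(NT)+n\ln\tfrac1\delta\big)}.$$

**Remark 1** At the smallest budget allowed by Theorem 2, the regret is $\tilde O(\sqrt{T\Gamma})$ except with probability $\exp(-c\Gamma/\kappa)$, where $\kappa=\kappa(cB/T)$. The rate of SupKernelUCB can therefore be kept at a confidence that is exponential in the ratio of the two dimensions.

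**Remark 2** Consider the Matérn-$\nu$ kernel on $[0,1]^{p+q}$. Each round fixes $p$ user coordinates and offers a grid, of mesh about $T^{-1/\nu}$, in the $q$ action coordinates. Standard estimates of the power function and of the least eigenvalue of the kernel matrix (Wendland, 2005, Chapters 11 and 12) give $\kappa(\varepsilon)\asymp\varepsilon^{-q/\nu}$ for $T^{-1/2}\le\varepsilon\le1$. Also $\Gamma\asymp T^{(p+q)/(2\nu+p+q)}$ (see Ma & Scarlett, 2026, Table 1). At the smallest budget, the optimal failure probability is thus $\exp(-\tilde\Theta(T^{p/(2\nu+p+q)}))$.

Any instance involves finitely many actions, so in the proofs we take $\mathcal H$ to be finite dimensional. The first step links the local dimension to designs. The opening claim of the lemma is the regularised Kiefer-Wolfowitz condition.

**Lemma 1** *A $\rho$-design on $A$ satisfies $\|\phi\|^2_{(M+\rho I)^{-1}}\le D$ for all $\phi\in A$, with equality on the support of $\pi$. If $\kappa=\kappa(A,\varepsilon)$ and $\rho=\varepsilon^2/(3\kappa)$, then $D\le4\kappa$. If also $\kappa\ge2$, then $D\ge3\kappa/4$.*

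**Proof.** The derivative of the objective towards the point mass at $\phi$ is $\|\phi\|^2_{(M+\rho I)^{-1}}-D$. It is nonpositive at a maximiser, and its $\pi$-average is zero. This proves the first claim.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $M$, so that $D=\sum_i\lambda_i/(\lambda_i+\rho)$. The sum $\sum_{i>\kappa}\lambda_i$ is the least $\pi$-average squared distance to a subspace of dimension at most $\kappa$, so it is at most $\varepsilon^2$. Hence $D\le\kappa+\varepsilon^2/\rho=4\kappa$.

Let $U$ be spanned by the eigenvectors with $\lambda_i>3\rho$. Then $\dim U\le4D/3$, and every $\phi\in A$ has
$$\operatorname{dist}(\phi,U)^2\le4\rho\|\phi\|^2_{(M+\rho I)^{-1}}\le4\rho D.$$
If $D<3\kappa/4$, then $\dim U\le\kappa-1$ and all these distances are below $\varepsilon$. For $\kappa\ge2$ this contradicts the minimality of $\kappa$. ∎

The second step is a change of measure. All our lower bounds use rewards in $\{-1,1\}$ with means in $[-\frac12,\frac12]$. The Kullback-Leibler divergence between two such rewards, with means $a$ and $a'$, is at most
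$$\frac{(a-a')^2}{1-a'^2}\le\frac43(a-a')^2.\tag{1}$$
Data processing gives $\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(E)\ln(1/\mathbb P'(E))-\ln2$ for any event $E$. Therefore
$$\mathbb P(E)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P'(E)\ge\tfrac14e^{-2\,\mathrm{KL}(\mathbb P\|\mathbb P')}.\tag{2}$$

**Lemma 2** *Offer $A$ in every round. Let $f_0:A\to[-\frac12,\frac12]$ be a mean reward function with gaps $g=\max_Af_0-f_0$. Suppose that $E=\{\sum_tg(\phi_t)\le B\}$ has $\mathbb P_{f_0}(E)\ge1/2$. Then there are numbers $n(\phi)\ge0$ with $\sum_\phi n(\phi)g(\phi)\le B$ such that, for every $f:A\to[-\frac12,\frac12]$,*
$$\mathbb P_f(E)\ge\tfrac14\exp\Big(-3\sum_\phi n(\phi)\big(f(\phi)-f_0(\phi)\big)^2\Big).$$

**Proof.** Stop the run, before the reward is drawn, as soon as the algorithm selects an action that would take $\sum_tg(\phi_t)$ above $B$. The stopped run determines $E$. Let $n(\phi)$ be the expected number of rewards that it draws from $\phi$ under $f_0$. Then $\sum_\phi n(\phi)g(\phi)\le B$. By the chain rule and (1), the divergence of the stopped run under $f_0$ from that under $f$ is at most $\frac43\sum_\phi n(\phi)(f(\phi)-f_0(\phi))^2$. Now apply (2). ∎

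**Proof of Theorem 1.** Put $\Delta=300x/T$, $\varepsilon=26\Delta$ and $\kappa=\kappa(\varepsilon)$. For $C\ge7800$ we have $\kappa\ge\kappa(Cx/T)\ge2$, which also forces $\varepsilon<1$. In every round, offer a set $A$ with $\kappa(A,\varepsilon)=\kappa$. Take its design with $\rho=\varepsilon^2/(3\kappa)$, and define
$$u_\phi=D^{-1/2}(M+\rho I)^{-1/2}\phi .$$
By Lemma 1, $\|u_\phi\|\le1$ with equality on the support of $\pi$, and
$$\sum_\phi\pi(\phi)u_\phi u_\phi^\top\preceq I/D,\qquad D\ge\tfrac34\kappa\ge\tfrac32,\qquad\rho D\ge\varepsilon^2/4.\tag{3}$$
If $\|v\|\le13\Delta=\varepsilon/2$, then $\phi\mapsto v^\top u_\phi$ takes values in $[-\frac12,\frac12]$ and has RKHS norm at most $\|v\|/\sqrt{\rho D}\le1$. All the reward functions below have this form.

Fix a support point $\phi_0$, write $u_0=u_{\phi_0}$, and let $\Pi$ be the projection onto $u_0^\perp$. The reference function is $f_0(\phi)=\Delta u_0^\top u_\phi$, with gaps $g(\phi)=\Delta(1-u_0^\top u_\phi)$. Its key property is that
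$$\|\Pi u_\phi\|^2\le1-(u_0^\top u_\phi)^2\le2g(\phi)/\Delta.\tag{4}$$

Let $Z$ be the set of support points $z$ with $(u_0^\top u_z)^2\le3/4$. By (3) and Markov's inequality, $\pi(Z)\ge1/9$. For $z\in Z$ define
$$f_z(\phi)=f_0(\phi)+12\Delta\,u_z^\top\Pi u_\phi .$$
Then $f_z(z)\ge-\Delta+3\Delta=2\Delta$. For every $\phi$, (4) gives
$$f_z(\phi)\le\Delta+12\sqrt{2\Delta g(\phi)}\le\tfrac32\Delta+144g(\phi).$$
On the event $E$ of Lemma 2, the regret under $f_z$ is therefore at least $T\Delta/2-144B>x$.

The assumption on the algorithm gives $\mathbb P_{f_0}(E)\ge1/2$, so Lemma 2 applies. Draw $z$ from $\pi$ conditioned on $Z$. By (3) and (4),
$$\mathbb E_z\sum_\phi n(\phi)\big(f_z(\phi)-f_0(\phi)\big)^2\le\frac{9\cdot144\Delta^2}{D}\sum_\phi n(\phi)\frac{2g(\phi)}\Delta\le\frac{3456\,\Delta B}{\kappa}.$$
Some $z$ does no worse than this average, and for it $\mathbb P_{f_z}(E)\ge\frac14\exp(-10368\,\Delta B/\kappa)$. Substituting $\Delta=300x/T$ completes the proof. ∎

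The logarithm in Theorem 3 arises when a single budget has to pay for insurance at many scales.

**Proof of Theorem 3.** With orthonormal vectors $e_0$ and $e_{s,i}$, let $A$ consist of $0$ and the actions
$$\phi_{s,i}=2^{-s}(e_{s,i}-e_0),\qquad 1\le s\le m,\quad1\le i\le2^s.$$
The span of $e_0$ and the $e_{s,i}$ with $2^{-s}>\varepsilon$ shows that $\kappa(A,\varepsilon)\le2/\varepsilon$.

Under $\theta^*=e_0/4$, action $0$ is optimal and $\phi_{s,i}$ has gap $2^{-s}/4$. Apply Lemma 2 to this reward function. The gaps sum to $m/4$, so some pair $(s,i)$ has $n(\phi_{s,i})\le4B/m$.

Now add $e_{s,i}/2$ to $\theta^*$. This raises the mean of $\phi_{s,i}$ from $-2^{-s}/4$ to $2^{-s}/4$ and changes no other mean. In the new instance, $\mathbb P(E)\ge\frac14\exp(-3\cdot4^{-s}B/m)$. On $E$, the action $\phi_{s,i}$ is played at most $4B2^s\le T/4$ times, so the regret exceeds $x=2^{-s}T/16\ge B$. Finally, $4^{-s}=256x^2/T^2$. ∎

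We turn to the upper bound, and drop the index $s$ when the level is fixed. The assumptions of Theorem 2, with $C$ large, give
$$b^2\ge\gamma\Gamma T,\qquad1\le S\le\log_2T,\qquad\frac b{2T}<\Delta_S\le\frac bT,\qquad w_s\le2.\tag{5}$$
The third step shows that wear causes only a limited amount of extra exploration.

**Lemma 3** *The operator $G_s$ stays positive definite, and the number of plays of level $s$ satisfies $n_s\le4w_sT+2\gamma\Gamma/\Delta_s^2$.*

**Proof.** Put $\tau=\Delta^2/\gamma\le1/4$. At a pass, $\operatorname{tr}(wG^{-1}M)\le w\tau\le1/2$. Hence $G-wM\succeq G/2$, and $\ln\det G$ falls by at most $2w\tau$. At a play, it rises by at least $\ln(1+\tau)\ge\tau/2$.

The quantity $\ln\det(G/\gamma)$ starts at zero. It never exceeds $\Gamma$, because $G\preceq\gamma I+\sum_{\rm plays}\phi\phi^\top$ and $\gamma\ge1$. Thus $n\tau/2-2w\tau T\le\Gamma$. ∎

The fourth step describes the estimator. The evolution of $G$, the designs and the plays of a level depend only on the sets that it receives. They do not depend on its own rewards. Write $V=G+\gamma I$.

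**Lemma 4** *Fix the sets received by a level, and let $\xi\in\mathbb R^n$ list the noise terms $r-\phi^\top\theta^*$ of its plays. At all times $\hat\theta-\theta^*=\beta+v(\xi)$, where $v(\xi)=\sum_i\xi_ih_i$ and the vectors $\beta,h_i$ do not depend on $\xi$. Moreover:*

*(a) $\|\beta\|_V^2\le2\gamma$;*

*(b) $\sum_ih_ih_i^\top\preceq V^{-1}$;*

*(c) $w\sum_t\|v_t(\xi)\|^2_{M_t}\le\|\xi\|^2$ for every $\xi\in\mathbb R^n$, where $t$ ranges over the passes of the level.*

**Proof.** Initially $\beta=-\theta^*$, $v=0$ and $V=2\gamma I$. The $i$th play makes the updates
$$V_+=V+\phi\phi^\top,\qquad\beta_+=V_+^{-1}V\beta,\qquad v_+=V_+^{-1}(Vv+\phi\,\xi_i).$$
By the Cauchy-Schwarz inequality,
$$\|v_+\|^2_{V_+}=v_+^\top Vv+(v_+^\top\phi)\xi_i\le\|v_+\|_{V_+}\sqrt{\|v\|_V^2+\xi_i^2}.$$
So a play increases $\|v\|_V^2$ by at most $\xi_i^2$. A pass decreases it by exactly $w\|v\|_M^2$. It starts at zero and remains nonnegative, which proves (c). The same argument with zero noise shows that $\|\beta\|_V^2$ never increases, which proves (a).

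For (b), let $\Sigma=\sum_ih_ih_i^\top$ and argue by induction. A play gives $\Sigma_+=V_+^{-1}(V\Sigma V+\phi\phi^\top)V_+^{-1}\preceq V_+^{-1}$. A pass leaves $\Sigma$ unchanged and increases $V^{-1}$. ∎

Next we record the independence property of Auer's construction. Draw $S+1$ independent tables, each holding an independent reward for every pair $(t,\phi)$ with $\phi\in A_t$. Level $s$ reads its rewards from table $s$, and discarded rewards come from the last table. This does not change the law of the run. Let $\mathcal F_s$ be generated by the first $s$ tables.

**Lemma 5** *The rounds and sets received by level $s$ are $\mathcal F_{s-1}$-measurable. Given $\mathcal F_{s-1}$, its noise terms are independent and centred, and each lies in an interval of length 2.*

**Proof.** Level 1 receives the fixed sequence $A_1,\dots,A_T$. The output of level $s$ is a function of its input and table $s$, so the first claim follows by induction. The input alone determines which entries of table $s$ are read, and that table is independent of $\mathcal F_{s-1}$. ∎

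The fifth step separates the two dimensions. We use the following inequality of Talagrand (1995); see Boucheron et al. (2013, Theorem 7.12). Let $\xi$ have independent coordinates, each in an interval of length 2. If $F$ is convex and $\Lambda$-Lipschitz and $\mathbb P(F(\xi)\le0)\ge1/2$, then
$$\mathbb P(F(\xi)>u)\le2\exp\big(-u^2/(16\Lambda^2)\big)\qquad\text{for all }u\ge0.\tag{6}$$

**Lemma 6** *There are $\mathcal F_s$-measurable numbers $z_{t,s}\ge0$, one for each pass $t$ of level $s$, such that every action received in that pass has*
$$|\hat\mu(\phi)-\phi^\top\theta^*|\le11\Delta_s+z_{t,s}.$$
*Moreover, $X_s=\dfrac{b}{16\,ST\kappa(\Delta_s)}\sum_tz_{t,s}$ satisfies*
$$\mathbb P(X_s>a\mid\mathcal F_{s-1})\le\min\{T^{-4},2e^{-a}\}\qquad\text{for all }a\ge0.$$

**Proof.** Condition on $\mathcal F_{s-1}$ and write $\kappa=\kappa(\Delta)$. Consider a pass, with $G$ and $V$ taken before the subtraction. The set received is a subset of $A_t$, so Lemma 1 gives $j\le\kappa$. Hence $D\le4\kappa$ and $\rho D\le\frac43\Delta^2$. By the first claim of Lemma 1,
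$$\|\phi-\tilde\phi\|^2=\rho^2\phi^\top(M+\rho I)^{-2}\phi\le\rho D\le4\Delta^2,$$
and for any vector $v$,
$$(\tilde\phi^\top v)^2\le D\,v^\top M(M+\rho I)^{-1}Mv\le4\kappa\|v\|_M^2.\tag{7}$$
Since the level passes, and $V\succeq G$ and $V\succeq\gamma I$, we also have
$$\|\tilde\phi\|_{V^{-1}}\le\|\phi\|_{G^{-1}}+\|\phi-\tilde\phi\|/\sqrt\gamma\le3\Delta/\sqrt\gamma.\tag{8}$$

Define $q_t(\xi)=\big(\max_\phi|\tilde\phi^\top v_t(\xi)|-3\Delta\big)_+$, with the maximum over the actions received. The error decomposes as
$$\hat\mu(\phi)-\phi^\top\theta^*=(\tilde\phi-\phi)^\top\theta^*+\tilde\phi^\top\beta_t+\tilde\phi^\top v_t.$$
By Lemma 4(a) and (8), its absolute value is at most
$$2\Delta+3\sqrt2\Delta+3\Delta+q_t\le10\Delta+q_t\le11\Delta+q_t^2/(4\Delta).$$
We therefore set $z_{t,s}=q_t^2/(4\Delta)$.

Let $F(\xi)=(\sum_tq_t(\xi)^2)^{1/2}$. It is convex, because each $q_t$ is convex and nonnegative. By (7) and Lemma 4(c),
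$$|F(\xi)-F(\xi')|^2\le\sum_t\max_\phi\big(\tilde\phi^\top v_t(\xi-\xi')\big)^2\le\frac{4\kappa}w\|\xi-\xi'\|^2.$$
Thus $F$ is Lipschitz with $\Lambda^2=4\kappa/w$, a constant that does not involve $\Gamma$.

Lemma 5, Lemma 4(b), (8) and Hoeffding's inequality give $\mathbb P(|\tilde\phi^\top v_t|>3\Delta)\le2e^{-\gamma/2}=1/(NT^5)$. A union bound over at most $NT$ pairs $(t,\phi)$ yields $\mathbb P(F>0)\le T^{-4}$. Since $X_s=F^2/(16\Lambda^2)$, the claim follows from this bound and (6). ∎

The last step converts estimation errors into regret, allowing for the best action to be eliminated.

**Lemma 7** *If levels $1,\dots,l$ pass in round $t$, where $l\ge0$, then the regret of that round is at most $44\Delta_l+2\sum_{s\le l}z_{t,s}$.*

**Proof.** The case $l=0$ is trivial, as $\Delta_0=1$. Let $f_s^*$ be the best mean in the set received by level $s$, and put $e=11\Delta_s+z_{t,s}$. If an action attaining $f_s^*$ is eliminated, the action with the largest estimate survives and has mean at least $f_s^*+22\Delta_s-2e$. In either case, the best surviving mean is at least $f_s^*-2z_{t,s}$. Furthermore, every survivor has mean at least
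$$f_s^*-22\Delta_s-2e=f_s^*-44\Delta_s-2z_{t,s}.$$
Apply the first bound for $s<l$ and the second for $s=l$. ∎

**Proof of Theorem 2.** We may assume $x\le2T$. Let $m$ be the least integer with $\Delta_m\le x/(2200T)$. Then $1\le m\le S$ and $\Delta_m>x/(4400T)$. Apply Lemma 7 with $l=s-1$ to rounds played by a level $s\le m$, and with $l=m$ to all other rounds. Writing $Y=\sum_{s\le S}X_s$, we obtain
$$R(T)\le88\sum_{s\le S}n_s\Delta_s+44T\Delta_m+\frac{32\,ST\kappa(\Delta_m)}b\,Y.$$
By Lemma 3 and (5), $\sum_sn_s\Delta_s\le4b+8\gamma\Gamma T/b\le12b$. The first two terms thus total at most $1056b+44T\Delta_m\le x/2$, so
$$R(T)>x\quad\Longrightarrow\quad Y>\frac{bx}{64\,ST\kappa(\Delta_m)}.\tag{9}$$

The geometric mean of the two bounds in Lemma 6 gives $\mathbb P(X_s>a\mid\mathcal F_{s-1})\le\sqrt2\,T^{-2}e^{-a/2}$. Integrating, $\mathbb E[e^{X_s/4}\mid\mathcal F_{s-1}]\le1+\sqrt2\,T^{-2}$. The tower property and $S\le\log_2T$ then give $\mathbb Ee^{Y/4}\le2$. Also $\mathbb P(Y>0)\le ST^{-4}\le T^{-3}$. Consequently, for $a\ge0$,
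$$\mathbb P(Y>a)\le\min\{T^{-3},2e^{-a/4}\}\le T^{-1}e^{-a/8}.$$
Together with (9), this proves the tail bound. Taking $x=B$ and using $R(T)\le2T$ gives $\mathbb ER(T)\le B+2$. ∎

**Proof of Corollary 1.** For the upper bound, apply Theorem 2 with $\Gamma=d\ln(1+T)$, $\kappa\le n$ and $x=B$. If the required $B$ exceeds $T$, use $R(T)\le2T$ instead.

For the lower bound, the squared distances of $e_1,\dots,e_n$ to a subspace of dimension $j$ sum to at least $n-j$. Hence $\kappa(1/2)\ge\lceil3n/4\rceil\ge2$. Theorem 1 with $B=x$ shows that any achievable $x\le T/(2C)$ satisfies
$$x^2\ge cTn\ln\tfrac1{4\delta}\ge\tfrac c3Tn\ln\tfrac1\delta.$$

The term $\sqrt{dT}$ comes from the standard argument (Chu et al., 2011). Offer the sets $\{e_i,-e_i\}$, $i\le d$, cyclically. Let the coordinates of $\theta^*$ be independent uniform signs times $a=\sqrt{d/T}/20$, so that $\|\theta^*\|\le1$. Each set appears at most $2T/d$ times. By (1) and Pinsker's inequality, flipping one sign changes the law of the run by at most $1/5$ in total variation. Each round is therefore a mistake with probability at least $2/5$. It follows that, with probability at least $1/4>\delta$, more than $T/5$ rounds are mistakes, each costing $2a$. ∎

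### 4.1 Relationship with KernelUCB and SupKernelUCB

One might hope to reach the optimal rate through a sharper analysis of the algorithms of Valko et al. (2013). The following example rules this out.

**Theorem 4** *Let $d\ge2$, $\delta\le1/8$ and $T\ge d^2\ln(1/\delta)$. Run KernelUCB or SupKernelUCB with the linear kernel on $\mathbb R^d$, breaking ties by action index. Let the exploration parameter and the regulariser be any positive numbers, possibly depending on $T$, $d$ and $\delta$. Then on some instance with two actions per round,*
$$\mathbb P\Big(R(T)\ge\tfrac1{28}\sqrt{dT\ln(1/\delta)}\Big)>\delta.$$

**Proof.** We use the decision sets $\{e_i,0\}$, with $e_i$ listed first. On these sets both algorithms have two properties.

First, the estimates and widths of $e_i$ depend only on earlier plays of $e_i$, by orthogonality.

Second, once action $0$ is played, it is played for as long as the same set is offered. For KernelUCB, a zero feature changes no estimate or width. For SupKernelUCB, action $0$ has width zero, so it can be chosen only in the branch that updates no index set.

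Put $l=\lfloor T/d\rfloor\ge T/(2d)$ and $\Delta^2=\ln(1/\delta)/(48l)$, so that $d\Delta^2\le1/24$. Offer $\{e_1,0\}$ in every round, and let $E$ be the event that action $0$ is played in the first $l$ rounds. Write $\mathbb P_\pm$ for the law of the run when $\theta^*=\pm\Delta e_1$.

Suppose that $\mathbb P_-(E)\ge1/2$. By (1) and (2), applied to the first $l$ rounds,
$$\mathbb P_+(E)\ge\tfrac14e^{-12l\Delta^2}=\tfrac14\delta^{1/4}>\delta.$$
On $E$, the regret under $\mathbb P_+$ is at least $(T-l)\Delta\ge T\Delta/2$.

Suppose instead that $\mathbb P_-(E)<1/2$. Take $\theta^*=-\Delta\sum_ie_i$ and offer $\{e_i,0\}$ in the $i$th block of $l$ rounds, repeating the last set in any remaining rounds. The $d$ blocks are independent, and each has regret $l\Delta$ with probability above $1/2$. With probability at least $1/2$, at least half of them do, and then $R(T)\ge dl\Delta/2\ge T\Delta/4$.

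In both cases the claim follows from $T\Delta/4\ge\frac1{28}\sqrt{dT\ln(1/\delta)}$. ∎

The product of dimension and confidence is thus a real feature of these two algorithms. By Corollary 1, with two actions they lose a factor $\sqrt{\min\{d,\ln(1/\delta)\}}$, up to logarithms of $T$. They cannot distinguish a rejected action that will never be offered again from one that is offered in every round. Wear records this difference.

## 5 Conclusion

Once the regret budget is above $\tilde O(\sqrt{T\Gamma})$, the best possible tail of the regret is determined by that budget and by the local dimension of the decision sets. We proved a lower bound of this form for every kernel, an algorithm that matches it up to one logarithm in the exponent, and an example in which that logarithm is needed. For the linear kernel, these results give the minimax regret at every confidence level, up to logarithms of $T$ and $N$.

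Theorem 2 assumes a known horizon, a known norm bound and decision sets fixed in advance. Its threshold on the budget is necessary, up to logarithms, in the setting of Corollary 1. We do not claim that it is necessary for every family of decision sets.
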